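# Implicit Differentiation Generalizes Where Unrolling Overfits: Tight Bounds for Hyperparameter Optimization with Nonconvex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based hyperparameter optimization (HO) computes hypergradients by unrolling differentiation (UD) or by the implicit function theorem (IFT). For nonconvex training losses, the stability bounds of both methods involve constants exponential in the number $K$ of inner steps. Stability lower bounds leave open whether either method really overfits, and whether the two differ. We show that they differ sharply. Suppose the inner runs converge to one of at most $N$ nondegenerate local minima, and the validation loss is convex, or nearly so, along each branch of minima. With $m$ validation examples and the usual decreasing step sizes, the worst-case generalization error of IFT is $\tilde\Theta(\sqrt{\log N/m})$. It does not grow with $K$ or with the number $d$ of hyperparameters, although the uniform stability can be $\Omega(1)$. The worst-case error of UD is $\tilde\Theta(\sqrt{d/m})$, the rate of an arbitrary tuner. UD attains this rate on a single double well, with logarithmic $K$ and bounded hypergradients. We also bound the error of IFT for nonconvex outer problems, and for inner SGD runs that have not converged. The upper bounds rest on a branching property of update rules, which charges a bounded number of bits for inner instability.

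## 1 Introduction

Gradient-based HO can tune millions of hyperparameters on a much smaller validation set [3, 4, 6]. It treats HO as a bilevel program. The inner level trains a model for $K$ steps, and the outer level takes $T$ gradient steps on the validation loss. The outer gradient is obtained either by differentiating through the inner run (UD) [3, 4], or by solving a linear system at its endpoint (IFT) [5, 6].

When $d$ exceeds $m$, a generalization guarantee has to use some property of the algorithm. Bao et al. [1] used uniform stability. For nonconvex training, their bound requires outer step sizes exponentially small in $K$. Wang et al. [2] proved that the underlying stability recursion is tight for UD. They obtained the same lower bound for IFT, and an upper bound whose smoothness constant is larger by a factor $K$. They also noted that instability does not imply overfitting, and left generalization lower bounds open. Two questions thus remain. Does the exponential sensitivity of training cause validation overfitting? If so, does the choice of hypergradient matter?

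We answer both. The sensitivity of training is harmful to UD, and largely harmless to IFT. A tiny change of hyperparameter can send the inner run to a different minimum, so both methods are unstable. But IFT sees only which minimum was reached, and this carries $\log N$ nats. UD also sees the Jacobian of the path. One passage near a saddle lets this Jacobian magnify an exponentially small feature of the training loss into an arbitrary vector in $\mathbb R^d$. This can happen even when the run has converged to exponential accuracy.

Section 4 turns the first observation into a general theorem about update rules. Section 5 applies it to IFT, and turns the second observation into a lower bound for UD.

Our contributions are as follows. (1) We introduce a branching property that implies dimension-free generalization without stability or contraction. (2) We prove what are, to our knowledge, the first dimension-free bounds for IFT with nonconvex training that avoid exponential dependence on $K$. One depends on the number of minima. The other depends on the negative curvature met by inner SGD. (3) We prove matching generalization lower bounds for both methods, which separate them. Table 1 summarizes the results.

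## 2 Related work

**Stability for bilevel programming.** The analyses [1, 2] build on that of SGD in [7]. The dependence on $K$ in [1] becomes polynomial when the training loss is convex. Chen et al. [8] treat implicit differentiation with a strongly convex inner problem. Zhang et al. [9] give on-average stability bounds for first-order bilevel methods. More recent work studies hypergradient variance [10] and bilevel least squares with wide networks [11]. Our upper bounds hold on problems whose uniform stability is bounded away from zero.

**Comparisons of UD and IFT.** The two estimates coincide when unrolling starts at a minimum [6]. Their approximation errors have been studied for contractive inner loops [12, 13], and exploding unrolled gradients are well documented [14]. These works do not separate the methods in generalization error.

**Uniform convergence and trajectory covers.** Data-driven algorithm design gives guarantees uniform over the hyperparameters [15, 16], which grow with $d$. The closest predecessor of Section 4 is Park et al. [17]. They cover the trajectories of SGD on piecewise strongly convex losses and obtain a logarithmic dependence on the number of pieces. Their proof uses contraction to forget all but the last few steps. Our updates need not contract, so we sparsify the whole trajectory. For convex losses, a related localization appears in [18].

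**Sources of the techniques.** Section 4 combines sample compression [19], sparsification in the spirit of Maurey [20], the extremal shift rule of differential games [21], and chaining. Lemma B.2 is a finite-time analogue of Ruelle's inequality [22] and of data-rate theorems in control [23]. The lower bound for UD uses a convex function of Feldman's type [24], and the known ideas of storing a sample in the iterate [25] and programming a gradient method [26].

## 3 Problem formulation

### 3.1 Notations

Norms are Euclidean for vectors and operator norms for matrices and higher derivatives. The unit ball of $\mathbb R^d$ is $\mathbb B^d$. A symmetric matrix is written $A=[A]_+-[A]_-$ in terms of its positive and negative parts. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $C_\mu$ may also depend on $\mu$. We assume $m\ge2$ and take all selections to be measurable.

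### 3.2 HO as bilevel programming

The hyperparameter $\lambda$ lies in a compact convex set $\Lambda\subset\mathbb R^d$, and the model parameter is $\theta\in\mathbb R^p$. The validation set $S=(z_1,\dots,z_m)$ is i.i.d. from a distribution on $\mathcal Z$ and independent of the training set. We condition on the training set. Its $n$ examples have losses $f_1,\dots,f_n$, with average $F$.

**Assumption 3.1.** Near $\Lambda\times\mathbb R^p$, the validation loss $\ell(\lambda,\theta;z)$ is $C^2$ and each $f_i(\lambda,\theta)$ is $C^3$. On $\Lambda\times\mathbb R^p$ we have $\ell\in[0,1]$, and the derivatives $\nabla\ell,\nabla^2\ell,\nabla^2f_i,\nabla^3f_i$ in $(\lambda,\theta)$ have norm at most one. The inner step size satisfies $0<\eta\le1$.

These are the orders of smoothness used in [1, 2]. Other uniform bounds reduce to one by rescaling the losses and step sizes. The assumption is in force throughout.

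For a seed $\omega\in[n]^K$, let $\theta_K(\lambda,\omega)$ be the output of
$$\theta_k=\theta_{k-1}-\eta\nabla_\theta f_{\omega_k}(\lambda,\theta_{k-1})$$
from a fixed $\theta_0$. UD uses the exact gradient of $\lambda\mapsto\ell(\lambda,\theta_K(\lambda,\omega);z)$. As in [2, 6], IFT evaluates at $\theta=\theta_K(\lambda,\omega)$ the Neumann estimate
$$\Gamma_K(\lambda,\theta;z)=\nabla_\lambda\ell-\nabla^2_{\lambda\theta}F\;\eta\sum_{k=0}^{K-1}\big(I-\eta\nabla^2_{\theta\theta}F\big)^k\,\nabla_\theta\ell. \tag{1}$$

**Algorithm 1** (Gradient-based bilevel HO). Fix $\lambda_0\in\Lambda$ and step sizes $\alpha_t>0$. For $t=1,\dots,T$:

1. Draw a seed $\omega^t$ and set $\theta^t=\theta_K(\lambda_{t-1},\omega^t)$.
2. Draw $i_t$ uniformly from $[m]$, and compute the UD or IFT hypergradient $g_t$ on $z_{i_t}$.
3. Set $\lambda_t=\Pi_\Lambda(\lambda_{t-1}-\alpha_tg_t)$.

Return $\lambda_T$ and $\theta^{T+1}=\theta_K(\lambda_T,\omega^{T+1})$.

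This is the algorithm of [2] with a projection, which is inactive in our lower bounds. We write $\tau=\sum_t\alpha_t$ and $\alpha_{\min}=\min_t\alpha_t$.

### 3.3 Generalization and stability of HO

Let $\varphi=\ell(\lambda_T,\theta^{T+1};\cdot)$ be the loss of the returned model. Define
$$\operatorname{gap}(\varphi)=\mathbb E_z\varphi(z)-\frac1m\sum_{i=1}^m\varphi(z_i),\qquad \epsilon_{\rm gen}=\mathbb E\operatorname{gap}(\varphi).$$
The uniform stability $\epsilon_{\rm stab}$ is the supremum of $\mathbb E[\varphi(z)-\tilde\varphi(z)]$ over $z$ and over pairs of validation sets differing in one example.

One has $\epsilon_{\rm gen}\le\epsilon_{\rm stab}$ [1]. For $\alpha_t=\alpha_1/t$, the upper bounds of [2] scale as $T^{\alpha_1\gamma}/m$. Here $\gamma$ has order $(1+\eta)^{2K}$ for UD and $K(1+\eta)^{2K}$ for IFT.

## 4 Branching properties of update rules

Stability asks that nearby points have nearby updates. We ask only that each update be close to one member of a short list. Which member it is may depend on the validation set in any way.

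### 4.1 Branching update rules

Consider sets $G_t(\lambda,z)\subset\mathbb R^d$ and sets $\Phi(\lambda)$ of functions $\mathcal Z\to[0,1]$. They may be empty. These sets and the indices $i_t$ are fixed before $S$ is drawn. A run is *admissible* if
$$\lambda_t=\Pi_\Lambda(\lambda_{t-1}-\alpha_tg_t),\qquad g_t\in G_t(\lambda_{t-1},z_{i_t}),\qquad\varphi\in\Phi(\lambda_T).$$

**Definition 4.1** ($(h,\nu)$-branching). Let $h,\nu,\xi\ge0$, $L>0$ and $B\ge1$. The rules are $(h,\nu)$-*branching* with constants $(L,B,\xi)$ if all vectors in the sets $G_t$ have norm at most $L$, and the following hold for every $r\in\Lambda$ and every positive $\varepsilon\in[\xi,1/B]$.

1. For each $t,z$ there is a list of at most $e^h$ vectors of norm at most $L$. Whenever $\|\lambda-r\|\le\varepsilon$ and $g\in G_t(\lambda,z)$, some listed $\hat g$ satisfies
$$\|(\lambda-\alpha_tg)-(r-\alpha_t\hat g)\|^2\le\|\lambda-r\|^2+2\nu\alpha_t\varepsilon^2. \tag{2}$$
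2. There is a list of at most $e^h$ functions $\mathcal Z\to[0,1]$. Whenever $\|\lambda-r\|\le\varepsilon$ and $\varphi\in\Phi(\lambda)$, some listed $\hat\varphi$ satisfies $\|\varphi-\hat\varphi\|_\infty\le B\varepsilon$.

### 4.2 Generalization of branching update rules

A run can make $e^{hT}$ sequences of choices. Nevertheless, the bound involves $h$ and not $hT$.

**Theorem 4.2** (Generalization given branching, proof in Appendix B.1). *Suppose the rules are $(h,\nu)$-branching with constants $(L,B,\xi)$, and let $R=e^{4\nu\tau+1/2}$. With probability at least $1-\delta$, every admissible run satisfies*
$$|\operatorname{gap}(\varphi)|\le C\,(1+RBL\tau\log m)\sqrt{\frac{h+\log(2T/\delta)}m}+CRB\xi .$$

The proof replaces each block of outer steps by one well-chosen listed vector. With $O(M)$ blocks, the run is reproduced to accuracy of order $M^{-1/2}$ from $O(M)$ examples and $O(M(h+\log T))$ bits.

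## 5 Generalization of IFT and UD in HO

Sections 5.1 and 5.2 verify the branching property for IFT in two settings. Sections 5.3 and 5.4 show that the resulting bounds are tight and that UD satisfies neither.

### 5.1 Upper bound given the number of inner minima

For $\mu\in(0,1]$, let
$$\mathcal M_\mu(\lambda)=\{\theta:\ \nabla_\theta F(\lambda,\theta)=0,\ \nabla^2_{\theta\theta}F(\lambda,\theta)\succeq\mu I\}.$$
Each point of $\mathcal M_{\mu/2}(\lambda)$ lies on a local $C^2$ branch $\theta(\cdot)$ of minima. The associated *branch loss* is $V(\cdot\,;z)=\ell(\cdot,\theta(\cdot);z)$.

Call the problem $(N,\nu)$-*tame* if, for all $\lambda\in\Lambda$, the set $\mathcal M_{\mu/2}(\lambda)$ has at most $N$ points and their branch losses satisfy $\nabla^2V(\lambda;z)\succeq-\nu I$ for all $z$. The curvature condition always holds with $\nu=27/\mu^3$. It holds with $\nu=0$ when the branch losses are convex.

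Call a run $\zeta$-*accurate* if $\theta^t$ is within $\zeta$ of $\mathcal M_\mu(\lambda_{t-1})$ for every $t\le T+1$.

**Theorem 5.1** (IFT with few minima, proof in Appendix B.2). *Run IFT on an $(N,\nu)$-tame problem with $\alpha_t\le\mu^3/27$. With probability at least $1-\delta$, if the run is $\zeta$-accurate, then*
$$|\operatorname{gap}(\varphi)|\le C_\mu(1+\tau)e^{8\nu\tau}\left(\log m\,\sqrt{\frac{\log(2NT/\delta)}m}+\zeta+e^{-\eta\mu K/2}\right).$$

The bound is free of $d$ and $p$, and decreases with $K$. The factor $e^{8\nu\tau}$ reflects only the nonconvexity of the outer problem. A factor of this kind already occurs in the stability analysis with strongly convex training.

*Remark.* The proof does not use how $\theta^t$ was found. It covers warm starts, other inner optimizers, and even a choice of minimum that depends on $S$. It also covers any hypergradient estimate as accurate as (1). Minima with the same validation losses and exact hypergradients, such as permuted copies of a network, need only be counted once.

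### 5.2 Upper bound given inner-level expansion

Inner SGD need not converge, and minima need not be isolated. In that case we measure the negative curvature along the inner run. Put $s=1+\eta K$ and
$$H(\lambda,\omega)=\eta\sum_{k=1}^K\operatorname{Tr}\big[\nabla^2_{\theta\theta}f_{\omega_k}(\lambda,\theta_{k-1})+I/s\big]_- .$$
Flat and convex directions contribute nothing. If each of these Hessians has at most $J$ eigenvalues below $-1/s$, then $H(\lambda,\omega)\le J\eta K$.

Call a run $H$-*regular* if $H(\lambda_{t-1},\omega^t)\le H$ and $\nabla^2_{\theta\theta}F(\lambda_{t-1},\theta^t)\succeq-I/s$ for every $t\le T+1$. The second condition says that the inner runs do not stop at strongly negative curvature.

**Theorem 5.2** (IFT with few expansive directions, proof in Appendix B.3). *Fix $H\ge0$ and run IFT with $\alpha_t\le s^{-3}$. With probability at least $1-\delta$, if the run is $H$-regular, then*
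$$|\operatorname{gap}(\varphi)|\le Ce^{Cs^3\tau}\log m\,\sqrt{\frac{H\log(2+H)+\log(2T/\delta)}m}.$$

One expansive direction makes the Lipschitz constant of $\theta_K$ exponential in $K$ [2, Theorem 5.2]. Here it adds at most $\eta K$ to $H$. The exponential constant in the exponent is replaced by $s^3$, so polynomially small outer steps suffice. The quadratic example of [2] stops at negative curvature, where (1) is itself exponentially large, and is excluded by both theorems.

### 5.3 Two examples built from a double well

In the rest of this section, assume
$$T\ge2,\qquad\alpha_t\le\tfrac14,\qquad\eta K\ge C\log(T/\alpha_{\min}) \tag{3}$$
with $C$ sufficiently large. Put $\bar m=\min\{m,\lfloor T/2\rfloor\}$.

In both examples, $z=(j,y)$ is uniform on $[J]\times\{\pm1\}$, all $f_i$ equal $F$, and $\lambda_0$ and $\theta_0$ are zero. We fix a sufficiently small absolute constant $\kappa>0$ and the following smooth functions.

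- The double well $W(x)=x^2/8-\sqrt{1+x^2}/2$. Its minima are $\pm\sqrt3$, where $W''=3/16$.
- An odd function $\chi$ with $0\le\chi'\le1$, $\chi'=1$ on $[-\frac12,\frac12]$, and $\chi'=0$ outside $[-1,1]$.
- A gate $\rho:\mathbb R\to[0,1]$ with $\rho=1$ on $(-\infty,-1]$ and $\rho=0$ on $[1,\infty)$.
- A radial bump $b$, equal to one near the origin and supported in the unit ball. Its derivatives up to order three are bounded independently of the dimension.

Let $X(q)$ be the result of $K$ gradient steps of size $\eta$ on $W-q\chi$, started at zero. It is smooth and odd in $q$. The next lemma says that the iterate can converge while its derivative is still exponentially large.

**Lemma 5.3** (Double well, proof in Appendix B.4). *There is an absolute $c_0>0$ such that the following hold whenever $\zeta_0:=e^{-c_0\eta K}\le1/5$.*

1. *For $|q|\le1/20$, the only nondegenerate local minima of $W-q\chi$ are $\pm\sqrt3$.*
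2. *For $\zeta_0^2\le q\le1/20$, we have $|X(q)-\sqrt3|\le\zeta_0/2$.*
3. *Some $q_0\in(0,\zeta_0^2)$ has $|X(q_0)-\sqrt3|\le\zeta_0$ and $X'(q_0)\ge1/(2\zeta_0)$.*

**Example 5.4** (One double well). Let $d\ge14$ and $J=\min\{\bar m,\lfloor d/14\rfloor\}$. Write
$$\lambda=(v,u,w)\in[-1,1]\times\mathbb B^J\times\mathbb B^{d-1-J},\qquad\theta=x\in\mathbb R .$$
Choose unit vectors $w_\sigma$, for $\sigma\in\{\pm1\}^J$, with pairwise inner products at most $1/2$. With $\varepsilon=\kappa\alpha_{\min}/T$, set
$$F=W(x)-q(\lambda)\chi(x),\qquad\Psi(w;z)=\sum_{\sigma:\,\sigma_j\ne y}\big(\langle w_\sigma,w\rangle-\tfrac78\big)_+^3,$$
$$\ell=\tfrac12+(1-\rho(x))\big(\kappa\sin(x-\sqrt3)-\varepsilon yu_j\big)+\kappa\rho(x)\big(\Psi(w;z)-2^{-10}\big).$$

The function $q$ is given in (6) below. It is exponentially small and has no effect on the minima. UD nevertheless follows its magnified gradient. It records the labels in $u$, moves $w$ to the codeword of their majority pattern, and finally switches wells.

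**Example 5.5** ($J$ double wells). Let $1\le J\le\min\{\bar m,d-1\}$. Write $\lambda=(v,u)\in[-1,1]\times\mathbb B^{d-1}$ and $\theta=x\in\mathbb R^J$. Put
$$v_t=\frac\kappa T\sum_{t'\le t}\alpha_{t'},\qquad r_0=\frac{\kappa\alpha_{\min}}{3T},\qquad\varepsilon=\frac{\kappa\alpha_{\min}r_0^2}T,\qquad\psi(v)=\sum_{t\le\bar m}\frac1{\alpha_t}\,b\Big(\frac{v-v_{t-1}}{r_0}\Big).$$
The losses are
$$F=\sum_{j=1}^J\Big(W(x_j)-\kappa\big(u_j+\tfrac\varepsilon2\big)\chi(x_j)\Big),\qquad \ell=\tfrac12-\frac{\kappa v}T-\varepsilon\psi(v)yu_j+\kappa y\big(2\rho(x_j)-1\big).$$
Here the majority pattern is stored in the choice of minimum.

### 5.4 Lower bounds and the separation

We take $\mu=1/8$ from now on.

**Theorem 5.6** (UD overfits on a double well, proof in Appendix B.6). *Under (3), Example 5.4 satisfies Assumption 3.1 and is $(2,0)$-tame. Every run of UD or IFT on it is $e^{-c\eta K}$-accurate and $\eta K$-regular. UD has*
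$$\epsilon_{\rm gen}\ge c\,\frac{\min\{\bar m,\sqrt{d\bar m}\}}m,$$
*and all its hypergradients have norm at most $3+1/\sum_{t>\bar m}\alpha_t$.*

For $T\ge2m$ and $d\ge14m$, the error of UD is a positive constant, while Theorem 5.1 applies to IFT on the same problem. For $\alpha_t=\alpha_1/t$ the hypergradients have norm at most $3+2/\alpha_1$, so the failure is not caused by exploding updates. Moreover, (3) permits step sizes as small as $Te^{-\eta K/C}$. An exponential restriction on step sizes, as in [1], is therefore necessary for UD.

**Theorem 5.7** (Lower bounds for IFT, proof in Appendix B.7). *Under (3), Example 5.5 satisfies Assumption 3.1 and is $(2^J,1/\tau)$-tame. Every run of UD or IFT on it is $e^{-c\eta K}$-accurate and $J\eta K$-regular. Both algorithms have $\epsilon_{\rm gen}\ge c\sqrt{J\bar m}/m$. If $J\ge2$, both also have $\epsilon_{\rm stab}\ge c\bar m/m$.*

Taking $J=2$ and $T\ge2m$ shows that Theorem 5.1 cannot be obtained from uniform stability.

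Let $\mathcal P(d,N)$ be the class of $(N,1/\tau)$-tame problems with $\Lambda\subset\mathbb R^d$ of diameter at most four, on which every run of both algorithms is $1/m$-accurate.

**Corollary 5.8** (Worst-case rates, proof in Appendix B.8). *Let $T\ge2m$, let $\alpha_t=\alpha_1/t$ with $\alpha_1\le\mu^3/27$, and let $\eta K\ge C\log(T/\alpha_1)$. For $d\ge14$ and $2\le N\le2^{d-1}$,*
$$\sup_{\mathcal P(d,N)}\epsilon_{\rm gen}^{\rm IFT}=\tilde\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\log N}m}\Big\}\Big),\qquad \sup_{\mathcal P(d,N)}\epsilon_{\rm gen}^{\rm UD}=\tilde\Theta\Big(\min\Big\{1,\sqrt{\tfrac dm}\Big\}\Big),$$
*where $\tilde\Theta$ hides only constants and powers of $\log T$.*

The same separation holds in the setting of Theorem 5.2. Take $T\ge2m$, $\eta K$ a large constant multiple of $\log T$, and $\alpha_t=1/(s^3T)$. Then IFT has error $\tilde O(\sqrt{(1+H)/m})$ on $H$-regular runs, and Theorem 5.7 matches this up to logarithms. UD can have constant error with $H=O(\log T)$.

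## 6 Conclusion and discussion

Uniform stability does not distinguish UD from IFT, but generalization does. When training converges, IFT pays for the logarithm of the number of minima, whereas UD can pay for every hyperparameter. This gives a statistical reason to prefer implicit differentiation when there are many hyperparameters. It also shows that checking convergence of the inner run does not make unrolling safe.

**Limitations.** The bounds retain an exponential factor for nonconvexity of the outer problem, and Theorem 5.2 is informative only for a short outer horizon. We do not estimate $N$ or $H$ for particular networks, where they may be large. The lower bounds are worst-case constructions that depend on the step sizes and use a fixed inner initialization near an unstable point. Whether UD can overfit as badly under noisy training remains open.

## A Overview of main results

Table 1: Comparison of the two algorithms. The last two rows use the settings of Section 5.4, and rates are capped at one.

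| | IFT | UD |
|---|---|---|
| Smoothness constant in the stability bounds of [2] | $K(1+\eta)^{2K}$ | $(1+\eta)^{2K}$ |
| Worst-case generalization error with $N$ minima | $\tilde\Theta(\sqrt{\log N/m})$ | $\tilde\Theta(\sqrt{d/m})$ |
| Worst-case generalization error on $H$-regular runs | $\tilde\Theta(\sqrt{H/m})$ for $H\ge\eta K$ and large $d$ | $\Omega(\sqrt{d/m})$ at $H=\eta K$ |

## B Proofs of main theoretical results

### B.1 Proof of Theorem 4.2

Fix the lists in Definition 4.1, and pad each with zeros to length $\lfloor e^h\rfloor$.

**Lemma B.1** (Compression of a run). *Let $M\ge1$ be an integer with $e_M:=R(4L\tau/\sqrt M+\xi)\le1/(2B)$. There is a fixed set of at most $e^{4M(h+\log T)}$ codes. Each code names at most $3M$ positions of $S$, and determines a function $\mathcal Z\to[0,1]$ from the examples at those positions. For every admissible run, one of these functions is within $Be_M$ of $\varphi$ in the supremum norm.*

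*Proof.* Put $a=\tau/M$. Divide the steps into blocks from left to right. Each block is a longest interval of total step size at most $a$, or a single step if that step exceeds $a$. Two consecutive blocks have total step size above $a$, so there are at most $2M+1\le3M$ blocks.

We construct a reference path with $r_0=\lambda_0$. We show that at the end of each block,
$$\|\lambda_t-r_t\|\le\varepsilon_t:=\Big(\frac{4L\tau}{\sqrt M}+\xi\Big)\exp\Big(\big(4\nu+\tfrac1{2\tau}\big)\sum_{t'\le t}\alpha_{t'}\Big).$$
These radii satisfy $\varepsilon_T=e_M$, $aL\le\varepsilon_t$ and $16aL^2\le\varepsilon_t^2/\tau$.

Suppose a block starts after time $t_0$. Write $r=r_{t_0}$, $\Delta=\lambda_{t_0}-r$ and $\varepsilon=\varepsilon_{t_0}$. For each $t$ in the block, $\|\lambda_{t-1}-\lambda_{t_0}\|\le aL$, so $\|\lambda_{t-1}-r\|\le2\varepsilon$. Choose $\hat g_t$ satisfying (2) from the list for $(t,z_{i_t},r,2\varepsilon)$. Let $t^*$ minimize $\langle\hat g_t,\Delta\rangle$ over the block, and put $\hat g=\hat g_{t^*}$. Throughout the block, set
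$$r_t=\Pi_\Lambda(r_{t-1}-\alpha_t\hat g).$$

If the block is a single step, then (2) and nonexpansiveness of the projection give $\|\lambda_t-r_t\|^2\le(1+8\nu\alpha_t)\varepsilon^2\le\varepsilon_t^2$.

Otherwise its total step size is at most $a$. Expanding (2) gives $\langle g_t-\hat g_t,\lambda_{t-1}-r\rangle\ge-4\nu\varepsilon^2$. By the choice of $t^*$,
$$\langle g_t-\hat g,\Delta\rangle\ge\langle g_t-\hat g_t,\Delta\rangle\ge-4\nu\varepsilon^2-2aL^2 .$$
The vector $\lambda_{t-1}-r_{t-1}$ is within $2aL$ of $\Delta$. Its inner product with $g_t-\hat g$ is therefore at least $-4\nu\varepsilon^2-6aL^2$. Also $\alpha_t^2\|g_t-\hat g\|^2\le4aL^2\alpha_t$. Hence
$$\|\lambda_t-r_t\|^2-\|\lambda_{t-1}-r_{t-1}\|^2\le\alpha_t(8\nu\varepsilon^2+16aL^2)\le\alpha_t(8\nu+1/\tau)\varepsilon^2 .$$
Summing over the block proves the claimed radius.

Finally, choose $\hat\varphi$ from the list for $(r_T,e_M)$. The code records $t^*$ and the list position of $\hat g$ in every block, and the list position of $\hat\varphi$. The code and the examples $z_{i_{t^*}}$ determine the reference path and $\hat\varphi$. There are at most $(Te^h)^{3M}e^h$ codes. ∎

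*Proof of Theorem 4.2.* Put $x=h+\log(2T/\delta)$ and $M_0=\lceil(16RBL\tau)^2\rceil$. The claim is trivial if $4RB\xi\ge1$ or $M_0x\ge m$, so assume neither holds. Lemma B.1 then applies to every $M_l=4^lM_0$. Let $l^*$ be the first level with $M_lx\ge m$. Then $l^*\le C\log m$ and $M_{l^*}x\le4m$.

Suppose a function $\psi$ is determined by the examples at $k$ fixed positions. Condition on them and apply Hoeffding's inequality to the rest. With probability at least $1-2e^{-u}$,
$$|\operatorname{gap}(\psi)|\le\|\psi\|_\infty\big(2k/m+\sqrt{2u/m}\big).$$

At level zero, apply this to every decoded function. At level $l\ge1$, apply it to every difference of a function decoded at level $l$ and one decoded at level $l-1$. At each level there are at most $e^{5M_l(h+\log T)}$ such functions, and $k\le4M_l$. Take
$$u=5M_l(h+\log T)+\log(2^{l+2}/\delta)\le CM_lx .$$
By a union bound, with probability at least $1-\delta$, all these functions at all levels $l\le l^*$ satisfy
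$$|\operatorname{gap}(\psi)|\le C\|\psi\|_\infty\sqrt{M_lx/m}.$$

Given an admissible run, let $\varphi_l$ be its approximation at level $l$. Then $\|\varphi_l-\varphi_{l-1}\|_\infty\le2Be_{M_{l-1}}$. Telescoping gives
$$|\operatorname{gap}(\varphi)|\le C\sqrt{\frac{M_0x}m}+C\sum_{l=1}^{l^*}RB\Big(\frac{L\tau}{\sqrt{M_l}}+\xi\Big)\sqrt{\frac{M_lx}m}+2Be_{M_{l^*}} .$$
The terms containing $\xi$ sum geometrically to at most $CRB\xi$. The others sum to at most $C(1+RBL\tau\log m)\sqrt{x/m}$. ∎

### B.2 Proof of Theorem 5.1

We may assume $\zeta\le\mu/2$, since otherwise the bound is trivial. Put $\zeta'=\zeta+e^{-\eta\mu K/2}$.

**The exact hypergradient.** Where $\nabla^2_{\theta\theta}F\succeq\mu I/2$, define
$$\Gamma=\nabla_\lambda\ell-\nabla^2_{\lambda\theta}F\,(\nabla^2_{\theta\theta}F)^{-1}\nabla_\theta\ell .$$
On this set $\|\Gamma\|\le3/\mu$. The identity $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$ shows that $\Gamma$ has Lipschitz constant and derivative at most $9/\mu^2$ there. Summing the geometric series in (1) gives $\|\Gamma_K-\Gamma\|\le(2/\mu)e^{-\eta\mu K/2}$.

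Along a branch, $\nabla V=\Gamma$ and $\|\nabla\theta(\lambda)\|\le2/\mu$. Hence $\|\nabla^2V\|\le\gamma:=27/\mu^3$, and we may assume $\nu\le\gamma$.

Let $G_t(\lambda,z)$ consist of the vectors within $9\zeta'/\mu^2$ of some $\Gamma(\lambda,\theta;z)$ with $\theta\in\mathcal M_\mu(\lambda)$. Let $\Phi(\lambda)$ consist of the functions $\ell(\lambda,\theta';\cdot)$ with $\theta'$ within $\zeta$ of $\mathcal M_\mu(\lambda)$. Every $\zeta$-accurate run of IFT is admissible for these rules.

**Continuation of minima.** Let $\|\lambda-r\|\le\varepsilon\le\mu^2/8$ and $\theta\in\mathcal M_\mu(\lambda)$. Follow the branch through $\theta$ along the segment from $\lambda$ to $r$. While the Hessian is at least $\mu I/2$, the pair $(\lambda,\theta)$ moves by at most $3\varepsilon/\mu\le3\mu/8$. The Hessian is $1$-Lipschitz, so it stays at least $5\mu I/8$. The branch therefore extends over the whole segment and reaches some $\bar\theta$ with
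$$\bar\theta\in\mathcal M_{\mu/2}(r),\qquad\|(\lambda,\theta)-(r,\bar\theta)\|\le3\varepsilon/\mu. \tag{4}$$
Integrating $\nabla^2V$ along the segment gives
$$\Gamma(\lambda,\theta;z)-\Gamma(r,\bar\theta;z)=A(\lambda-r)$$
for a symmetric $A$ with $-\nu I\preceq A\preceq\gamma I$. Since $\alpha_t\le1/\gamma$, we have $\|I-\alpha_tA\|\le1+\alpha_t\nu$.

**The lists.** List $\Gamma(r,\bar\theta;z)$ and $\ell(r,\bar\theta;\cdot)$ for all $\bar\theta\in\mathcal M_{\mu/2}(r)$. Set
$$B=8/\mu^2,\qquad\xi=9\zeta'(1+\tau)/\mu^2,\qquad\nu_1=\nu+1/(1+\tau).$$
For $\varepsilon\in[\xi,1/B]$ and $g\in G_t(\lambda,z)$, the entry $\hat g$ given by (4) satisfies
$$\|\lambda-r-\alpha_t(g-\hat g)\|\le\|\lambda-r\|+\alpha_t\nu_1\varepsilon .$$
As $\alpha_t\nu_1\le2$, squaring gives (2) with rate $2\nu_1$. The listed loss has error at most $\zeta+3\varepsilon/\mu\le B\varepsilon$.

The rules are thus $(\log N,2\nu_1)$-branching with $L\le C_\mu$. Theorem 4.2 applies with $R\le Ce^{8\nu\tau}$. ∎

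### B.3 Proof of Theorem 5.2

We first show that the inner output is Lipschitz up to a bounded number of bits.

**Lemma B.2** (Cover of the inner outputs). *Fix $\omega$, $r\in\Lambda$ and $0<\varepsilon\le(32s)^{-2}$. The set*
$$\{\theta_K(\lambda,\omega):\ \lambda\in\Lambda,\ \|\lambda-r\|\le\varepsilon,\ H(\lambda,\omega)\le H\}$$
*is covered by at most $e^{CH\log(2+H)}$ balls of radius $32s\varepsilon$.*

*Proof.* Given such a $\lambda$, we follow its inner run by a run at $r$, corrected in a few directions. Start with $y_0=\theta_0$ and $P_0=I$. Put $\beta=1+2\eta/s$, so that $\beta^K\le e^2$.

At step $k$, let
$$A_k=\beta^{-1}\big(I-\eta\nabla^2_{\theta\theta}f_{\omega_k}(r,y_{k-1})\big).$$
Diagonalize $A_kP_{k-1}A_k$ in an orthonormal basis chosen by a fixed rule. Call an eigenvector *cut* if its eigenvalue exceeds two. Let $n_k$ be the number of cut eigenvectors, and let $\Pi_k$ project onto the others. Obtain $P_k$ by replacing every eigenvalue outside $[1,2]$ by one.

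Set $y_k'=y_{k-1}-\eta\nabla_\theta f_{\omega_k}(r,y_{k-1})$. Along each cut eigenvector, round the coordinate of $\theta_k-y_k'$ to the nearest multiple of $\varrho=s\varepsilon/(1+6H)$. Add these rounded components to $y_k'$ to obtain $y_k$. The resulting integers determine the whole sequence $(y_k)$.

**Counting the cuts.** The matrix $A_kP_{k-1}A_k$ has the same spectrum as $P_{k-1}^{1/2}A_k^2P_{k-1}^{1/2}$, and
$$P_{k-1}^{1/2}A_k^2P_{k-1}^{1/2}-I\preceq(P_{k-1}-I)+P_{k-1}^{1/2}[A_k^2-I]_+P_{k-1}^{1/2}.$$
The right side is positive semidefinite, and $P_{k-1}\preceq2I$. Therefore
$$n_k+\operatorname{Tr}(P_k-I)\le\operatorname{Tr}[A_kP_{k-1}A_k-I]_+\le\operatorname{Tr}(P_{k-1}-I)+2\operatorname{Tr}[A_k^2-I]_+ .$$
Since $0\preceq A_k\preceq2I$, we have $[A_k^2-I]_+\preceq3[A_k-I]_+$. Telescoping gives
$$\sum_{k'\le k}n_{k'}\le6\eta\sum_{k'\le k}\operatorname{Tr}\big[\nabla^2_{\theta\theta}f_{\omega_{k'}}(r,y_{k'-1})+2I/s\big]_- . \tag{5}$$

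**Tracking.** We prove by induction that $\Delta_k=\theta_k-y_k$ has norm at most $32s\varepsilon$. Assume this before step $k$. The Hessians in (5) then differ from those of the actual run by at most $33s\varepsilon\le1/s$. By Weyl's inequality, there are at most $6H$ cuts up to step $k$.

Taylor's formula gives
$$\theta_k-y_k'=\beta A_k\Delta_{k-1}+e_k,\qquad\|e_k\|\le\eta\big(\varepsilon+\tfrac12\|\Delta_{k-1}\|^2\big)\le2\eta\varepsilon .$$
Define $|x|_k=\|P_k^{-1/2}x\|$, so that $|x|_k\le\|x\|\le\sqrt2\,|x|_k$. From $\Pi_kA_kP_{k-1}A_k\Pi_k\preceq P_k$ we get $|\Pi_kA_kx|_k\le|x|_{k-1}$. Consequently,
$$|\Delta_k|_k\le\beta|\Delta_{k-1}|_{k-1}+2\eta\varepsilon+n_k\varrho .$$
Unrolling yields $\|\Delta_k\|\le\sqrt2e^2(2\eta K\varepsilon+s\varepsilon)\le32s\varepsilon$, which completes the induction.

Finally, $\|\theta_k-y_k'\|\le66s\varepsilon$, so each integer has absolute value at most $67(1+6H)$. Thus $y_K$ is determined by $\lfloor6H\rfloor$ such integers, after padding with zeros. This gives the stated count. ∎

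*Proof of Theorem 5.2.* Condition on the seeds and the indices $i_t$. Call $\lambda$ *good at time $t$* if it satisfies both regularity conditions for the seed $\omega^t$. For good $\lambda$, let $G_t(\lambda,z)$ contain only $\Gamma_K(\lambda,\theta_K(\lambda,\omega^t);z)$. Otherwise let it be empty. Define $\Phi$ in the same way at time $T+1$. Regular runs are admissible.

Where $\nabla^2_{\theta\theta}F\succeq-I/s$, we have $\|I-\eta\nabla^2_{\theta\theta}F\|\le1+\eta/s$. The matrix $\eta\sum_{k<K}(I-\eta\nabla^2_{\theta\theta}F)^k$ therefore has norm at most $es$. By telescoping differences of powers, it is $es^2$-Lipschitz between any two such points. Hence $\|\Gamma_K\|\le4s$, and $\Gamma_K$ is $10s^2$-Lipschitz between such points.

Fix $t,r,\varepsilon$ and take the cover in Lemma B.2. For each ball, choose if possible one good $\lambda'$ within $\varepsilon$ of $r$ whose output $\theta'$ lies in that ball. List $\Gamma_K(\lambda',\theta';z)$, or $\ell(\lambda',\theta';\cdot)$ when $t=T+1$.

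Every good pair $(\lambda,\theta)$ with $\|\lambda-r\|\le\varepsilon$ is within $66s\varepsilon$ of a chosen pair. So $\|g-\hat g\|\le660s^3\varepsilon$ and $\|\varphi-\hat\varphi\|_\infty\le66s\varepsilon$. Since $\alpha_t\le s^{-3}$, (2) holds with $\nu=Cs^3$.

Apply Theorem 4.2 with $h=CH\log(2+H)$, $L=4s$, $B=(32s)^2$ and $\xi=0$. The factor $BL\tau\le Cs^3\tau$ is absorbed by the exponential. ∎

### B.4 Proof of Lemma 5.3

Direct calculation gives $|W''|\le1/4$ and $|W'''|\le1/2$ everywhere, and
$$-W'(x)=\frac{x(3-x^2)}{4\sqrt{1+x^2}\,\big(2+\sqrt{1+x^2}\big)} .$$

*Part 1.* On $|x|\le1/2$ we have $W''<0$ and $\chi''=0$. On $1/2\le|x|\le1$ we have $|W'|>1/20\ge|q\chi'|$. On $|x|\ge1$, the function $\chi$ is locally constant and the only critical points are $\pm\sqrt3$.

*Part 2.* Let $0<q\le1/20$. The map $x-\eta W'(x)$ is increasing and fixes $\sqrt3$. The term $\eta q\chi'$ acts only for $x\le1$, where a step has length at most $0.3$. So the iterates increase and stay in $[0,\sqrt3)$.

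On this interval, $-W'(x)\ge x(\sqrt3-x)/20$. After $\lceil1/\eta\rceil$ steps, $x\ge q$. While $x\le1$, each step multiplies $x$ by at least $1+\eta/30$. Afterwards, each step multiplies $\sqrt3-x$ by at most $1-\eta/20$. For $q\ge\zeta_0^2$, accuracy $\zeta_0/2$ is therefore reached once $\eta K\ge C\log(1/\zeta_0)$. This holds with $c_0=1/C$.

*Part 3.* We have $X(0)=0$ and $X(\zeta_0^2)\ge\sqrt3-\zeta_0/2$. Let $q_1$ be the largest point of $(0,\zeta_0^2)$ with $X(q_1)=\sqrt3-\zeta_0$. On $[q_1,\zeta_0^2]$, the function $X$ lies in $[\sqrt3-\zeta_0,\sqrt3)$ and gains at least $\zeta_0/2$. The mean value theorem gives $q_0$. ∎

### B.5 Correlation of the majority pattern

Both examples record the same statistic. For $z=(j,y)$, let $a(z)=ye_j$, where $e_j$ is the $j$-th basis vector. Put
$$U_t=\sum_{t'\le\min\{t,\bar m\}}a(z_{i_{t'}}).$$
Let $\sigma(U)$ be the coordinatewise sign of $U$, with ties broken towards $+1$. Write $\sigma^*=\sigma(U_{\bar m})$.

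**Lemma B.3.** *If $J\le\bar m$, then $\mathbb E\sum_{i=1}^my_i\sigma^*_{j_i}\ge\sqrt{J\bar m}/24$.*

*Proof.* Let $n_i$ count the draws of example $i$ in the first $\bar m$ steps. Condition on all $n_i$ and $j_i$, and let $p_i$ be the conditional mean of $y_i\sigma^*_{j_i}$. Monotonicity gives $p_i\ge0$. Bessel's inequality, applied to each $\sigma_j^*$, gives $\sum_ip_i^2\le J$.

The sum $\sum_in_ip_i$ is the conditional mean of $\|U_{\bar m}\|_1$. By Khintchine's inequality and $n_i^2\ge n_i$, it is at least $\sum_j\sqrt{Y_j/2}$, where $Y_j=\sum_{i:j_i=j}n_i$. We have
$$\mathbb EY_j=\frac{\bar m}J,\qquad\mathbb EY_j^2\le\frac{\bar m}J+\bar m^2\Big(\frac1{mJ}+\frac1{J^2}\Big)\le\frac{3\bar m^2}{J^2}.$$
Hölder's inequality gives $\mathbb E\sqrt{Y_j}\ge(\mathbb EY_j)^{3/2}(\mathbb EY_j^2)^{-1/2}$. Hence $\mathbb E\sum_in_ip_i\ge\sqrt{J\bar m/6}$.

Each $n_i$ is binomial with mean $\bar m/m\le1$, so $\mathbb E\sum_in_i^4\le15\bar m$. Hölder's inequality now gives
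$$\sqrt{J\bar m/6}\le\Big(\mathbb E\sum_ip_i\Big)^{1/2}\Big(\mathbb E\sum_ip_i^2\Big)^{1/4}\Big(\mathbb E\sum_in_i^4\Big)^{1/4}.$$
Thus $\mathbb E\sum_ip_i\ge\sqrt{J\bar m}/(6\sqrt{15})$. ∎

In the next two proofs we use a consequence of (3). If its constant is large enough, then $\zeta_0$ is smaller than any prescribed constant times any prescribed power of $\alpha_{\min}/T$.

### B.6 Proof of Theorem 5.6

**The validation loss.** The vectors $w_\sigma$ live in dimension at least $12J$. For independent normalized sign vectors, a given inner product exceeds $1/2$ with probability at most $e^{-3J/2}$. There are fewer than $4^J$ pairs, so suitable vectors exist.

For $\sigma\ne\sigma'$ we have $\|w_\sigma+w_{\sigma'}\|\le\sqrt3<7/4$. At most one term of $\Psi$ is therefore nonzero at any point of the unit ball. So $\Psi$ is convex and $C^2$, with derivatives up to order two bounded by one there. For small $\kappa$, the loss $\ell$ satisfies Assumption 3.1.

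**The intended trajectory.** Put $\tau'=\sum_{t>\bar m}\alpha_t$. Let $\beta_t=\frac1{\tau'}\sum_{\bar m<t'\le t}\alpha_{t'}$, which is zero for $t\le\bar m$ and one for $t=T$. For any sequence of drawn examples, define $\pi_0=0$ and
$$\pi_t=\big(\varepsilon t,\ \varepsilon U_{t-1}+\varepsilon\alpha_ta(z_{i_t}),\ \beta_tw_{\sigma(U_t)}\big)\qquad(1\le t\le T),$$
$$\pi_t^+=\big(\varepsilon(t+1),\ \varepsilon U_t,\ \beta_{t+1}w_{\sigma(U_t)}\big)\qquad(0\le t<T).$$
All these points lie in $\Lambda$. Since $U_t=U_{\bar m}$ whenever $\beta_{t+1}>0$,
$$\pi_{t+1}=\pi_t^++\big(0,\ \varepsilon\alpha_{t+1}a(z_{i_{t+1}}),\ 0\big),\qquad\frac{\|\pi_t-\pi_t^+\|}{\alpha_{t+1}}\le2+\frac1{\tau'} .$$

Let $\mathcal Q_t$ be the finite set of possible values of $\pi_t$. Different times give points at distance at least $\varepsilon$. At the same time, different $U_{t-1}$ give distance at least $\varepsilon(1-2\alpha_t)\ge\varepsilon/2$. Equal $U_{t-1}$ and different $z_{i_t}$ give distance at least $\varepsilon\alpha_t$.

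The points of $\bigcup_t\mathcal Q_t$ are thus $\varepsilon\alpha_{\min}$-separated. Each such point $\pi$ determines $t$ and $U_t$, and hence $\pi^+$ when $t<T$.

**The training loss.** Take $q_0$ from Lemma 5.3, and put
$$D=\kappa\cos\big(X(q_0)-\sqrt3\big)X'(q_0)\ge\frac\kappa{4\zeta_0},\qquad r_0=\frac{\varepsilon\alpha_{\min}}3 .$$
Define
$$q(\lambda)=q_0+\sum_{t<T}\sum_{\pi\in\mathcal Q_t}b\Big(\frac{\lambda-\pi}{r_0}\Big)\frac{\langle\pi-\pi^+,\lambda-\pi\rangle}{\alpha_{t+1}D}-2q_0\sum_{\pi\in\mathcal Q_T}b\Big(\frac{\lambda-\pi}{r_0}\Big). \tag{6}$$
The bumps have disjoint supports, and $\tau'\ge\alpha_{\min}$. So $q$ and its first three derivatives are bounded by $C\zeta_0/(\kappa\alpha_{\min}r_0^3)$. By (3), this is at most $\kappa$. Hence $F$ satisfies Assumption 3.1.

By Lemma 5.3, the nondegenerate minima are $\pm\sqrt3$ for every $\lambda$. The branch loss at $\sqrt3$ is affine, and the one at $-\sqrt3$ is convex. The problem is $(2,0)$-tame.

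**The run of UD.** Suppose $\lambda_t=\pi_t$ with $t<T$. Then $q(\lambda_t)=q_0$, and the inner output is $X(q_0)$. Near this output $\rho$ vanishes. The chain rule gives
$$g_{t+1}=D\nabla q(\pi_t)-\big(0,\varepsilon a(z_{i_{t+1}}),0\big)=\frac{\pi_t-\pi_t^+}{\alpha_{t+1}}-\big(0,\varepsilon a(z_{i_{t+1}}),0\big).$$
Therefore $\lambda_{t+1}=\pi_{t+1}$ and $\|g_{t+1}\|\le3+1/\tau'$.

By induction, $\lambda_T=\pi_T$. There $q=-q_0$, so the last inner output is $-X(q_0)$, where $\rho=1$. Since $\Psi(w_{\sigma^*};z)=2^{-9}\mathbb 1[\sigma^*_j\ne y]$, the returned loss is
$$\varphi(j,y)=\tfrac12-2^{-10}\kappa\,y\sigma^*_j .$$
Its population mean is $1/2$. Lemma B.3 gives $\epsilon_{\rm gen}\ge c\sqrt{J\bar m}/m$, which is the claimed bound.

**The run of IFT.** On the hyperplane $v=0$, only the bump at the origin can be nonzero. Its linear factor vanishes there, because $\pi_0^+=(\varepsilon,0,0)$. So $q=q_0$ on this hyperplane. At the inner output $\chi'=0$, and (1) equals $-(0,\varepsilon a(z),0)$. The run therefore stays in the hyperplane.

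For both algorithms, every inner output is within $\zeta_0$ of $\pm\sqrt3$, where the curvature is positive. Since $p=1$, we have $H(\lambda,\omega)\le\eta K$. All runs are accurate and regular as claimed. ∎

### B.7 Proof of Theorem 5.7

The training loss is a sum of functions of disjoint pairs $(u_j,x_j)$. The norms of its second and third derivatives are bounded by the largest corresponding norm of a summand, which is at most $1/2+C\kappa$.

The bumps in $\psi$ have disjoint supports. The term $\varepsilon\psi(v)yu_j$ and its first two derivatives are therefore bounded by $C\kappa/T$. For small $\kappa$, Assumption 3.1 holds.

By Lemma 5.3, the nondegenerate minima are the points of $\{\pm\sqrt3\}^J$, for every $\lambda$. Each branch loss has Hessian of norm at most $1/T\le1/\tau$. The problem is $(2^J,1/\tau)$-tame.

We claim that $\lambda_t=(v_t,\varepsilon U_t)$ for both algorithms, with unused coordinates equal to zero. Suppose this holds at time $t$. The coefficient of $-\chi(x_j)$ in $F$ is $\kappa\varepsilon(U_{t,j}+1/2)$. Its absolute value lies between $\kappa\varepsilon/2\ge\zeta_0^2$ and $1/20$. By Lemma 5.3, the inner output satisfies
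$$\big|x_j-\sqrt3\,\sigma(U_t)_j\big|\le\zeta_0/2\qquad\text{for all }j.$$
The gate is constant near these values, so $\nabla_\theta\ell=0$. Both hypergradients thus equal $\nabla_\lambda\ell$. We have $\psi'(v_t)=0$. Also $\psi(v_t)=1/\alpha_{t+1}$ for $t<\bar m$, and $\psi(v_t)=0$ otherwise. The next iterate is therefore $(v_{t+1},\varepsilon U_{t+1})$, which proves the claim.

The runs have accuracy $\sqrt J\zeta_0/2\le\sqrt{\zeta_0}$. They end at positive definite Hessians, and $H(\lambda,\omega)\le J\eta K$ because $p=J$. The returned loss is
$$\varphi(j,y)=\tfrac12-\kappa v_T/T-\kappa y\sigma^*_j ,$$
and Lemma B.3 gives the generalization lower bound.

For stability, let $S$ consist of $m$ copies of $(2,+1)$. Obtain $\tilde S$ by replacing one copy with $(1,-1)$. On $S$ we always have $\sigma_1^*=+1$. On $\tilde S$ we have $\sigma_1^*=-1$ exactly when the new example is drawn in the first $\bar m$ steps. This has probability $1-(1-1/m)^{\bar m}\ge\bar m/(2m)$. At $z=(1,+1)$, the expected losses therefore differ by at least $\kappa\bar m/m$. ∎

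### B.8 Proof of Corollary 5.8

Here $\tau\le1+\log T$ and $\alpha_{\min}=\alpha_1/T$. For large $C$, condition (3) holds, and both $e^{-c\eta K}$ and $e^{-\eta\mu K/2}$ are at most $1/m$.

The lower bound for UD is Theorem 5.6. The lower bound for IFT is Theorem 5.7 with $J=\min\{m,\lfloor\log_2N\rfloor\}$. Both examples belong to $\mathcal P(d,N)$. The upper bound for IFT is Theorem 5.1 with $\delta=\zeta=1/m$.

For the upper bound for UD, take a $\mu^2/(8m)$-net of $\Lambda$ with at most $(Cm)^d$ points. By (4), the loss of any $1/m$-accurate output is uniformly within $2/m$ of one of at most $N(Cm)^d$ fixed functions. Hoeffding's inequality and a union bound give
$$\epsilon_{\rm gen}\le C\sqrt{\frac{d\log m+\log N}m}.$$
This holds for every tuner with such an output. Since $\log N\le d$, the proof is complete. ∎
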